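# Pooled ERM through Independent Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled ERM averages a classifier over training graphs with a common explanation and fits it on those same graphs. Anonymous (2027) proved that $O((d+\log(1/\delta))/\epsilon^2)$ labels bring it within $3\sqrt{\kappa/2}+\epsilon$ of the best hypothesis. Here $d$ is the VC dimension across explanation classes and $\kappa$ bounds the label information that the explanation loses. We give a short proof of the full theorem. Pooling has the same risk as an average over random choices of one representative per class, and these representatives can be made independent of the explanations in the sample. Once they are fixed, the ordinary VC inequality applies. The proof consists of this reduction and one elementary estimate for a fixed hypothesis. An optional refinement lowers the coefficient $3$ to $2$.

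## 1 Introduction

Two molecules with the same functional group are evidence about each other, even when their measured labels differ. Pooled ERM (Anonymous, 2027) uses this evidence by averaging predictions within each explanation class. Its sample complexity is governed by shattering across classes, however rich the hypotheses are inside a class. The bound has the form of the classical VC bound. Can it be deduced directly from that bound?

The obstacle is that the pooled predictors depend on the sample on which they are scored. The existing proof, the only one we know, therefore builds a symmetrization argument for the pooling operator. It adds a ghost sample, splits the combined sample at random, conditions on class counts, draws representatives, and regenerates the split from a random matching with signs. Label noise requires a second symmetrization, and the comparator requires a covariance computation.

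We avoid these steps by giving a representative to every class of positive probability, *including the classes that the sample misses*. An observed class takes one of its training graphs at random, and a missed class takes a fresh graph from the population. Either way the representative has the population law of its class, so the representatives reveal nothing about which classes were sampled. Conditioning on them leaves a fixed hypothesis class and an i.i.d. sample. This gives three results.

- One application of the classical VC inequality controls features and labels together. It replaces Lemmas A.1–A.3 of Anonymous (2027).
- The whole theorem follows, for the same learner and with arbitrary key distributions, approximate sufficiency, approximate minimization, and deterministic output.
- A short further argument reduces the information cost to $2\sqrt{\kappa/2}$.

## 2 Explanation Keys and the Pooled Learner

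We use the setting of Anonymous (2027). An example $(X,Y)\sim P$ consists of a graph and a binary label, and $D=((X_i,Y_i))_{i=1}^m$ is an i.i.d. sample. The loss $\ell(q,y)=q+y-2qy$ is affine and $1$-Lipschitz in each argument on $[0,1]^2$. On binary arguments it is the classification error. For a score $q$ with values in $[0,1]$, put

$$R(q)=\mathbb E\,\ell(q(X),Y),\qquad \widehat R(q)=\frac1m\sum_{i=1}^m\ell(q(X_i),Y_i).$$

**Keys and complexity.** A fixed measurable map $T$ gives each graph a key, and graphs with equal keys form a class. Let $\mathcal H$ be a nonempty set of measurable binary classifiers and $R^*_{\mathcal H}=\inf_{h\in\mathcal H}R(h)$. Let $d$ be the largest number of graphs with pairwise different keys that $\mathcal H$ shatters. We keep the original conventions that the spaces are standard Borel and that learning rules and suprema over $\mathcal H$ are measurable.

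**Pooling.** With $I_t=\{i:T(X_i)=t\}$, define

$$Q_Dh(x)=\begin{cases}|I_{T(x)}|^{-1}\sum_{i\in I_{T(x)}}h(X_i),& I_{T(x)}\neq\emptyset,\\ h(x),& I_{T(x)}=\emptyset.\end{cases}$$

Pooled ERM with tolerance $\xi\ge0$ outputs $\hat q=Q_D\hat h$, where $\hat h\in\mathcal H$ satisfies $\widehat R(Q_D\hat h)\le\inf_{h\in\mathcal H}\widehat R(Q_Dh)+\xi$.

## 3 Learning with Independent Representatives

**Theorem 3.1** (Anonymous, 2027, Theorem 3.1)**.** *Suppose that $d<\infty$ and $I(Y;X\mid T(X))\le\kappa$, in nats, and let $0<\delta<1/2$. For a universal constant $C$, with probability at least $1-\delta$,*

$$R(\hat q)\le R^*_{\mathcal H}+3\sqrt{\kappa/2}+\xi+C\sqrt{\frac{d+\log(1/\delta)}{m}}.\tag{1}$$

*If $\xi=0$, thresholding $\hat q$ at a level chosen on fresh data gives a deterministic classifier $\hat g$ with*

$$R(\hat g)\le R^*_{\mathcal H}+3\sqrt{\kappa/2}+\epsilon\tag{2}$$

*with probability at least $1-\delta$. Fitting and validation together use $O((d+\log(1/\delta))/\epsilon^2)$ examples.*

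**Making the key sufficient.** We couple $Y$ with a label $Y'$ that depends only on the key and independent noise. The two labels differ with probability $\Delta\le\sqrt{\kappa/2}$. Passing to $Y'$ in the population risk and returning to $Y$ in the empirical risk accounts for $2\Delta$.

**Removing the dependence on the sample.** Let $\rho$ send each graph to the representative of its class. We condition in two ways. Given the sample, the risks of $h\circ\rho$ against $Y'$ average to those of $Q_Dh$. Given $\rho$, the pairs $(\rho(X_i),Y_i')$ are i.i.d. and contain at most one distinct graph per key. The second fact gives a VC bound with dimension $d$. The first transfers it to the pooled scores by Jensen's inequality.

**Bounding a fixed hypothesis.** Pooling predictions gives the same training loss as pooling labels. The expected pooled label of a graph lies between its own label probability and that of its class, which accounts for the third $\Delta$. Appendix A contains the complete proof.

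## 4 Related Work

**Learning across classes.** Shao et al. (2022) introduced the VC dimension across orbits for deterministic invariant labels. Zheng et al. (2024) adapted it to graph explanations whose classes have nearly constant labels. Theorem 3.1 and its learner are due to Anonymous (2027), and we reuse several of that paper's ideas: random representatives combined with Jensen's inequality, the class-level risk and its Pinsker bound, the exchange of pooled predictions for pooled labels, bounded differences for the comparator, and threshold selection. That paper's representatives are independent of the class counts conditionally on a double sample. Ours cover the population and are independent of all sampled keys and coupled labels. This stronger independence is what lets us apply the VC inequality as it stands.

**Averaging and convexity.** Bounding a dependent statistic by writing it as an average of i.i.d. ones goes back to Hoeffding (1963). Clémençon et al. (2008) use this device for suprema of U-statistics. Ben Yaacov (2009) and Anderson and Benedikt (2026) bound the complexity of averages of random function classes under a fixed averaging law. Our label coupling is the standard maximal coupling of two Bernoulli variables.

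## 5 Conclusion

Under a sufficient key, the uniform deviation of pooled scores is at most a conditional expectation of an ordinary VC deviation. This explains why reusing the sample does not affect the rate. Approximate sufficiency enters only through the probability that two coupled labels disagree.

## AI Use Statement

This paper was written by Claude (Anthropic). Its proofs have not been machine-checked.

## A Proof of the Pooling Guarantee

**Classical tools.** We use two textbook facts about independent samples.

*Bounded differences* (McDiarmid, 1989). Let $W$ be a function of $m$ independent variables that changes by at most $c/m$ when one of them is replaced. If $\mathbb EW\le a$, then

$$\mathbb Ee^{\lambda W}\le\exp\Big(\lambda a+\frac{\lambda^2c^2}{8m}\Big)\qquad\text{for all }\lambda>0.\tag{3}$$

By Markov's inequality, any $W$ satisfying (3) is at most $a+c\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

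*VC inequality* (Dudley, 1978; Haussler, 1995; see Bartlett and Mendelson, 2002, for the form using the dimension on the sample). Let $(Z_i,B_i)_{i\le m}$ be i.i.d. copies of $(Z,B)$, with $B$ binary. Suppose that a nonempty class $\mathcal G$ of binary classifiers almost surely shatters no $d+1$ of the points $Z_i$. Then

$$\sup_{g\in\mathcal G}\Big|\mathbb P\{g(Z)\ne B\}-\frac1m\sum_i\mathbf 1\{g(Z_i)\ne B_i\}\Big|$$

has mean at most $a_d:=C_0\sqrt{(d+1)/m}$, with $C_0$ universal. It therefore satisfies (3) with $a=a_d$ and $c=1$.

**Coupled labels.** Put $\eta(x)=\mathbb P(Y=1\mid X=x)$, $\bar\eta(x)=\mathbb P(Y=1\mid T(X)=T(x))$, and $\Delta=\mathbb E|\eta(X)-\bar\eta(X)|$. The inequalities of Jensen and Pinsker give

$$2\Delta^2\le\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\eta(X))\,\|\,\mathrm{Ber}(\bar\eta(X))\big)=I(Y;X\mid T(X))\le\kappa.\tag{4}$$

Generate each example from $X$ and an independent uniform $U\in[0,1]$, and give it two labels:

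$$Y=\mathbf 1\{U\le\eta(X)\},\qquad Y'=\mathbf 1\{U\le\bar\eta(X)\}.$$

Write $\omega=(X_i,U_i)_{i\le m}$ for the sample, $R'$ and $\widehat R'$ for the risks against the primed labels, and $\widehat\Delta=m^{-1}\sum_i|Y_i-Y_i'|$. Since $\mathbb E|Y-Y'|=\Delta$, every score $q$ satisfies

$$|R(q)-R'(q)|\le\Delta,\qquad|\widehat R(q)-\widehat R'(q)|\le\widehat\Delta.\tag{5}$$

**Lemma A.1** (Pooling inherits the VC bound)**.** *The deviation $\Phi=\sup_{h\in\mathcal H}|R'(Q_Dh)-\widehat R'(Q_Dh)|$ satisfies (3) with $a=a_d$ and $c=1$.*

*Proof.* Let $A$ be the countable set of keys with positive probability. For $t\in A$, let $\mu_t$ be the law of $X$ given $T(X)=t$. Almost surely no key outside $A$ occurs twice in the sample.

Given $\omega$, draw representatives $r=(r_t)_{t\in A}$ independently. If $I_t\neq\emptyset$, take $r_t=X_j$ for a uniform index $j\in I_t$. Otherwise draw $r_t$ from $\mu_t$. Define

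$$\rho(x)=\begin{cases}r_{T(x)},&T(x)\in A,\\ x,&T(x)\notin A,\end{cases}\qquad\Psi=\sup_{h\in\mathcal H}|R'(h\circ\rho)-\widehat R'(h\circ\rho)|.$$

*Given the representatives.* Let $S(x)$ record the key $T(x)$ if it lies in $A$, and the whole graph $x$ otherwise. Conditioning on $V=(S(X_i),U_i)_{i\le m}$ fixes the sets $I_t$. It leaves the graphs with keys in $A$ independent, each with the law $\mu_t$ of its class. So each $r_t$ has conditional law $\mu_t$, whether or not $I_t$ is empty, and different classes use disjoint draws. The conditional law of $r$ is thus always $\bigotimes_{t\in A}\mu_t$. Hence $r$ is independent of $V$.

The pair $(\rho(X_i),Y_i')$ is a fixed function of $r$ and $(S(X_i),U_i)$. Given $r$, these pairs are therefore i.i.d. copies of $(\rho(X),Y')$. Distinct points among the $\rho(X_i)$ almost surely have distinct keys, so $\mathcal H$ shatters no $d+1$ of them. By the VC inequality, $\Psi$ satisfies (3) with $a=a_d$ and $c=1$, conditionally on $r$ and hence unconditionally.

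*Given the sample.* For every $h$,

$$\widehat R'(Q_Dh)=\mathbb E[\widehat R'(h\circ\rho)\mid\omega],\qquad R'(Q_Dh)=\mathbb E[R'(h\circ\rho)\mid\omega].\tag{6}$$

The first identity holds because $\ell$ is affine and $h(\rho(X_i))$ has conditional mean $Q_Dh(X_i)$. For the second, split $R'(q)=\mathbb E\,\ell(q(X),\bar\eta(X))$ according to the key of $X$.

- On an observed class $t\in A$, the conditional mean of $h(r_t)$ is the value of $Q_Dh$.
- On an unobserved class $t\in A$, we have $Q_Dh=h$, $r_t\sim\mu_t$, and $\bar\eta$ constant. Both sides receive $\mathbb P(T(X)=t)\int\ell(h,\bar\eta)\,d\mu_t$.
- Outside $A$, we have $h\circ\rho=h=Q_Dh$, except on the finitely many observed classes, which have probability zero.

By (6), $\Phi\le\mathbb E[\Psi\mid\omega]$. Jensen's inequality gives $\mathbb Ee^{\lambda\Phi}\le\mathbb Ee^{\lambda\Psi}$. □

**Lemma A.2** (One fixed hypothesis)**.** *For fixed $h\in\mathcal H$, the variable $F=\widehat R(Q_Dh)+\widehat\Delta$ satisfies (3) with $a=R(h)+2\Delta$ and $c=4$.*

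*Proof.* Let $N_i=|I_{T(X_i)}|$, and let $\bar Y_i$ be the mean label over $I_{T(X_i)}$. Since $\ell$ is affine in each argument, $\widehat R(Q_Dh)=m^{-1}\sum_i\ell(h(X_i),\bar Y_i)$. Given $X_1$ and all the keys, $\bar Y_1$ has mean $N_1^{-1}\eta(X_1)+(1-N_1^{-1})\bar\eta(X_1)$. By symmetry and the Lipschitz property,

$$\mathbb E\widehat R(Q_Dh)\le R(h)+\mathbb E\big[(1-N_1^{-1})\,|\eta(X_1)-\bar\eta(X_1)|\big]\le R(h)+\Delta.\tag{7}$$

Thus $\mathbb EF\le R(h)+2\Delta$.

Now insert an example into a class with $k$ members. It adds its own loss and its own label disagreement, each in $[0,1]$. It also moves each of the other $k$ losses by at most $1/(k+1)$. The unnormalized total therefore changes by an amount in $[-1,3]$. Two samples differing in one example arise by insertion into the same $m-1$ examples, so their values of $F$ differ by at most $4/m$. □

**Proof of (1).** Fix $h\in\mathcal H$ with $R(h)\le R^*_{\mathcal H}+m^{-1/2}$. By (5) and the definitions of $\Phi$ and $\hat q$,

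$$R(\hat q)\le\widehat R'(\hat q)+\Phi+\Delta\le\widehat R(\hat q)+\widehat\Delta+\Phi+\Delta\le F+\xi+\Phi+\Delta.\tag{8}$$

Apply each lemma with failure probability $\delta/2$. With probability at least $1-\delta$,

$$R(\hat q)\le R^*_{\mathcal H}+3\Delta+\xi+m^{-1/2}+a_d+5\sqrt{\frac{\log(2/\delta)}{2m}}.$$

Since $\log(1/\delta)>\log2$, this and (4) give (1) with $C=2C_0+7$. □

**Proof of (2).** Let $g_u=\mathbf 1\{\hat q\ge u\}$ for $u\ge0$. Because $\int_0^1g_u\,du=\hat q$ and $R$ is affine, $\inf_uR(g_u)\le R(\hat q)$. Let $\hat g$ minimize the error among the $g_u$ on $m$ fresh examples. Given $\hat q$, this family is fixed and nested, so its VC dimension is at most one. The VC inequality gives, with probability at least $1-\delta/2$,

$$R(\hat g)\le R(\hat q)+2a_1+2\sqrt{\frac{\log(2/\delta)}{2m}}.$$

Combine this with (1) at failure probability $\delta/2$ and $\xi=0$. The terms involving $m$ sum to at most $\epsilon$ for a total of $2m=O((d+\log(1/\delta))/\epsilon^2)$ examples. This completes the proof of Theorem 3.1. □

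### A.1 A Smaller Information Cost

This subsection is not needed for Theorem 3.1. It uses the fact that only the representatives' own labels have to be replaced.

**Proposition A.3.** *Theorem 3.1 holds with $2\sqrt{\kappa/2}$ in place of $3\sqrt{\kappa/2}$.*

*Proof.* In the construction of Lemma A.1, call $i$ *selected* if it is the index drawn for its class or if $T(X_i)\notin A$. Given $\omega$, this has probability $1/N_i$. Put $\widetilde Y_i=Y_i'$ for selected $i$, and $\widetilde Y_i=Y_i$ otherwise.

Condition on all the $S(X_i)$ and on the selected indices, whose choice uses only the keys. Each $r_t$ is a selected graph or a fresh draw. A selected $\widetilde Y_i$ is a function of $U_i$, and an unselected one is a function of $(X_i,U_i)$. These use disjoint independent variables, so they are independent, with $r_t\sim\mu_t$ and $\widetilde Y_i\sim\mathrm{Ber}(\bar\eta(X_i))$. The same is true with $Y_i'$ in place of $\widetilde Y_i$.

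Hence the deviation $\widetilde\Psi$, defined as $\Psi$ but with sample labels $\widetilde Y_i$, has the law of $\Psi$. By Jensen's inequality, $\widetilde\Phi=\mathbb E[\widetilde\Psi\mid\omega]$ satisfies (3) with $a=a_d$ and $c=1$. For every $h$,

$$R'(h\circ\rho)\le\widehat R(h\circ\rho)+\frac1m\sum_{i\text{ selected}}|Y_i-Y_i'|+\widetilde\Psi.$$

Averaging given $\omega$, as in (6), yields

$$R'(Q_Dh)\le\widehat R(Q_Dh)+\widetilde\Delta+\widetilde\Phi,\qquad\widetilde\Delta=\frac1m\sum_i\frac{|Y_i-Y_i'|}{N_i}.$$

As in (8), $R(\hat q)\le\widetilde F+\xi+\widetilde\Phi+\Delta$, where $\widetilde F=\widehat R(Q_Dh)+\widetilde\Delta$ for a fixed $h$. We have $\mathbb E\widetilde\Delta=\mathbb E[N_1^{-1}|\eta(X_1)-\bar\eta(X_1)|]$, so the first inequality in (7) gives $\mathbb E\widetilde F\le R(h)+\Delta$. The quantity $m\widetilde\Delta$ is a sum of class means in $[0,1]$, so an insertion changes it by at most one. An insertion changes the total pooled loss by an amount in $[-1,2]$. Thus $\widetilde F$ satisfies (3) with $a=R(h)+\Delta$ and $c=5$, and the proofs of (1) and (2) go through with $2\Delta$. □

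The coefficient cannot be below one. Take $T$ constant, $X$ uniform on $\{0,1\}$, $\mathbb P(Y=X\mid X)=\frac12+b$, and $\mathcal H=\{x\mapsto x\}$. Every pooled score is constant and has excess risk $b$, while $\sqrt{I(Y;X)/2}=b+O(b^3)$ as $b\to0$. We leave open the best coefficient in $[1,2]$.
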